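# Sharp degree thresholds for slow mixing of H-colouring chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a connected graph on $h$ vertices, with loops allowed, which is neither complete with all loops nor complete bipartite. An *$H$-colouring* of a graph $G$ is a homomorphism from $G$ to $H$. When $H$ has a loop or is bipartite, Cooper, Dyer and Frieze showed that for every $r\ge r_0(H)$ there are $n$-vertex $r$-regular graphs on which any chain that samples $H$-colourings uniformly, and recolours at most $\xi n$ vertices per step, has mixing time at least $\zeta^n$. They left $r_0$, $\xi>0$ and $\zeta>1$ unspecified. We prove this for every such $H$, including loopless non-bipartite ones, with explicit constants. The largest value of $r_0(H)$ is $2h\ln h+2h\ln\ln h+O(h)$, and for bipartite $H$ it is $2h\ln h+h\ln\ln h+O(h)$. The lower bounds come from graphs $H$ whose Glauber dynamics mixes in polynomial time on every regular graph of smaller degree. We also find, asymptotically in $h$, the best trade-off between $\xi$ and $\zeta$ that holds for all $H$ at large degree. Finally, $r_0(H)=\log_2h+O(\ln\ln h)$ for almost all $H$.

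## 1 Introduction

We study the degree at which local Markov chains stop being able to sample graph homomorphisms.

Let $H=(W,F)$ be a connected graph with $h$ vertices, called *colours*. It may have loops but has no multiple edges. Let $G=(V,E)$ be a simple graph with $n$ vertices. An *$H$-colouring* of $G$ is a map $c:V\to W$ which sends edges to edges. Proper colourings and independent sets are the standard examples. Call $H$ *trivial* if it is complete with all loops, or complete bipartite with no loops.

If $H$ is bipartite, with classes $W_1,W_2$, we take $G$ to be bipartite with classes $V_1,V_2$. Then $\Omega$ denotes the set of $H$-colourings with $c(V_i)\subseteq W_i$ for $i=1,2$. For other $H$ we put $W_1=W_2=W$, and $\Omega$ is the set of all $H$-colourings.

A chain on $\Omega$ is *$d$-cautious* if no transition recolours more than $d$ vertices. All our chains have the uniform distribution as a stationary distribution. The *mixing time* is the least time at which the chain is within variation distance $1/4$ of uniform from every start, and is infinite if there is no such time. The *Glauber dynamics* is the 1-cautious chain which gives a random vertex a uniformly random permissible colour.

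Say that $H$ is *$(r,\xi,\zeta)$-slow* if, for infinitely many $n$, there is an $r$-regular graph on $n$ vertices with $\Omega\ne\emptyset$ on which every $\xi n$-cautious chain has mixing time at least $\zeta^n$. Let $r_0(H)$ be the least integer such that some fixed $\xi>0$, $\zeta>1$ make $H$ $(r,\xi,\zeta)$-slow for all $r\ge r_0(H)$. Extending a result of Dyer, Frieze and Jerrum [9] on independent sets, Cooper, Dyer and Frieze [8] proved that $r_0(H)$ is finite for every non-trivial $H$ which has a loop or is bipartite. They gave no values for the constants.

More is known for particular models. Mossel, Weitz and Wormald [21] proved slow mixing for the hard-core model above the tree uniqueness threshold. For proper $k$-colourings, Balasubramanian and Subramanian [1] proved it when $6\le k\le r/(6\ln r)$, and also treated a restricted class of other $H$. The range $k<r$ was reached by Galanis, Štefankovič and Vigoda [14] for even $k$, and by Li, Liu, Wang and Yang [20] for all $k\ge3$.

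For general $H$, Jenssen and Keevash [16] proved slow mixing on high-dimensional tori when there are several dominant phases. Sampling and approximate counting are #BIS-hard when the degree is unrestricted [15, 13]. Degrees of order $h\ln h$ occur in the counting algorithm of Chen, Galanis, Štefankovič and Vigoda [7], under an additional hypothesis on the dominant phases. We know of no earlier determination of even the order of growth of the largest $r_0(H)$.

Our first result makes the theorem of [8] explicit and extends it to loopless non-bipartite $H$. Let
$$\varphi(\alpha)=\alpha+(1-\alpha)\ln(1-\alpha)\qquad(0\le\alpha\le1),$$
so that $\varphi(\alpha)\ge\alpha^2/2$ and $\varphi(1)=1$. We write **whp** for "with probability tending to 1 as $n\to\infty$".

**Theorem 1** *Let $H$ be non-trivial. Fix $\alpha,\beta,\gamma>0$ with $\alpha+\beta+\gamma=1$, and an integer*
$$r\ge\frac{2h}{\gamma}\ln\frac{4h}{\alpha\gamma}.$$
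*Let $G$ be a uniformly random $r$-regular bipartite graph on $n$ vertices. Then **whp** every $\xi n$-cautious chain on $\Omega$ has mixing time at least $\zeta^n$, where*
$$\xi=\frac{\beta}{2h},\qquad \ln\zeta=\Big(1-\frac\gamma2\Big)\frac{\varphi(\alpha)}{2h}.$$

The next two theorems show that each of the three constants is asymptotically best possible in the worst case over $H$.

**Theorem 2** *The maximum of $r_0(H)$ over non-trivial $H$ with $h$ vertices is*
$$2h\ln h+2h\ln\ln h+O(h).$$
*The same estimate holds for the maximum over those with a loop. The maximum over those which are bipartite is $2h\ln h+h\ln\ln h+O(h)$.*

Let $0<\beta<1$ and take $\gamma$ small in Theorem 1. We see that every non-trivial $H$ is $(r,\beta/2h,\zeta)$-slow for all large $r$, provided $2h\ln\zeta<\varphi(1-\beta)$. This whole curve is sharp.

**Theorem 3** *For each large $h$ there is a non-trivial bipartite graph $H^*$ on $h$ vertices with the following property. If $\beta>0$, $\zeta>1$, and $H^*$ is $(r,\beta/2h,\zeta)$-slow for infinitely many $r$, then*
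$$\beta\le1+o(1)\qquad\text{and}\qquad 2h\ln\zeta\le\varphi(\max\{0,1-\beta\})+o(1).$$
*The error terms depend only on $h$ and tend to $0$ as $h\to\infty$.*

For a typical $H$ the threshold is far smaller than in the worst case.

**Theorem 4** *Let $H$ contain each of the $\binom h2$ possible edges independently with probability $1/2$, with loops placed in any way. With probability tending to 1 as $h\to\infty$, $H$ is connected and non-trivial, and $r_0(H)=\log_2h+O(\ln\ln h)$.*

Section 2 proves Theorem 1 and the upper bounds of Theorem 2. The matching lower bounds are the main difficulty, since they need rapid mixing on *all* regular graphs of the given degree. They are proved in Section 3. Theorems 3 and 4 are proved in Sections 4 and 5.

## 2 Proof of Theorem 1

As in [8], we find a set of colourings, built around a maximal complete bipartite subgraph of $H$, which a cautious chain is unlikely to leave. There the number of exceptional vertices is bounded by expansion. Here we give each exceptional vertex a small weight in a first moment calculation, in the spirit of [9, 21].

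We use the standard bottleneck bound, which does not need reversibility.

**Lemma 5** *Let $A,B\subseteq\Omega$, with $0<|A|\le0.6|\Omega|$. If every transition from $A$ ends in $A\cup B$, then the mixing time is at least $|A|/(7|B|)$.*

**Proof** Start uniformly in $A$. By stationarity, each state has probability at most $1/|A|$ at every time. So the chain leaves $A$ within $t$ steps with probability at most $t|B|/|A|$. At the mixing time it is outside $A$ with probability at least $0.15$. □

Put $N=n/2$. We generate $G$ by the configuration model [3]: each vertex receives $r$ points, and the points of $V_1$ are matched uniformly with those of $V_2$. The result is simple with probability bounded away from zero, so statements which hold **whp** transfer to the uniform model.

A *biclique* is a pair of non-empty sets $L_i\subseteq W_i$ such that every colour of $L_1$ is adjacent to every colour of $L_2$. Every edge of $H$ extends to a maximal biclique. If there were only one maximal biclique it would be $(W_1,W_2)$, and $H$ would be trivial. So there are at least two.

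Fix a maximal biclique, and put
$$\ell_i=|L_i|,\qquad \ell=\max_i\ell_i,\qquad D=\max_i(|W_i|-\ell_i),\qquad \eta=e^{-\gamma r/\ell}.$$
Since $\ell,D\le h$, the hypothesis on $r$ gives
$$hD\eta\le\alpha^2\gamma^2/16.\tag{1}$$
We use the hypothesis only through (1).

An *assignment* is any map $c$ with $c(V_i)\subseteq W_i$. A vertex $v\in V_i$ is a *defect* if $c(v)\notin L_i$, and $k(c)$ is the number of defects. Let $\mathcal A(t)$ be the set of assignments in which, for $i=1,2$, every colour of $L_i$ occurs at least $tN/\ell_i$ times on $V_i$.

**Lemma 6** *If $c\in\mathcal A(\gamma)$, then $\Pr(c\in\Omega)\le(rN+1)^h\eta^{k(c)}$.*

**Proof** Let $p,q$ be the distributions of colours on $V_1,V_2$. List the colours of the partners of the $rN$ points of $V_1$. This list is distributed as $rN$ independent samples from $q$, conditioned to have empirical distribution $q$. There are at most $(rN+1)^h$ empirical distributions, and $q$ is the most likely one. Writing $x\not\sim y$ for non-adjacency in $H$, we get
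$$\Pr(c\in\Omega)\le(rN+1)^h\prod_x\Big(1-\sum_{y\not\sim x}q_y\Big)^{rNp_x}\le(rN+1)^h\exp\Big(-rN\sum_{x\not\sim y}p_xq_y\Big).$$
By maximality, each $x\in W_1\setminus L_1$ has a non-neighbour $y\in L_2$, and $q_y\ge\gamma/\ell$. Likewise each $y\in W_2\setminus L_2$ has a non-neighbour $x\in L_1$, and $p_x\ge\gamma/\ell$. These two families of pairs $(x,y)$ are disjoint, so the last sum is at least $\gamma k(c)/(\ell N)$. □

Now let
$$A=\Omega\cap\mathcal A(1-\alpha),\qquad B=(\Omega\cap\mathcal A(\gamma))\setminus A.$$
A transition recolours at most $\xi n=\beta N/h\le\beta N/\ell_i$ vertices, so from $A$ it ends in $A\cup B$. Every assignment without defects lies in $\Omega$. By the law of large numbers, for large $n$,
$$|A|\ge\tfrac12(\ell_1\ell_2)^N.\tag{2}$$

Put $z=1-\alpha$. If $c\in B$, then for some $i$ and $x\in L_i$ the number $n_x(c)$ of vertices of $V_i$ coloured $x$ is less than $zN/\ell_i$. Summing over all assignments,
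$$\sum_c\eta^{k(c)}z^{\,n_x(c)-zN/\ell_i}\le z^{-zN/\ell_i}(\ell_i-\alpha+D\eta)^N(\ell_{3-i}+D\eta)^N\le(\ell_1\ell_2)^Ne^{N(2D\eta-\varphi(\alpha)/h)}.$$
By (1), $2D\eta\le\gamma\varphi(\alpha)/(4h)$. Lemma 6, Markov's inequality and (2) now give, **whp**,
$$|B|/|A|\le n^{O(1)}\exp\big(-(1-\gamma/4)\varphi(\alpha)N/h\big).\tag{3}$$

It remains to arrange that $A$ is not too large. Define $A'$ in the same way from a second maximal biclique $(L_1',L_2')$. For some $i$ there is a colour in $L_i'\setminus L_i$, so each $c\in A\cap A'$ has $k(c)\ge\gamma N/h$. Hence, by Lemma 6 and (1),
$$\mathbf E|A\cap A'|\le n^{O(1)}\sum_c\eta^{k(c)}e^{k(c)-\gamma N/h}\le n^{O(1)}(\ell_1\ell_2)^Ne^{N(2eD\eta-\gamma/h)}\le n^{O(1)}(\ell_1\ell_2)^Ne^{-\gamma N/(2h)}.$$
So **whp** $|A\cap A'|=o(|A|)$, and one of $A,A'$ has size at most $0.6|\Omega|$. The bound (3) holds for both bicliques, and Lemma 5 completes the proof of Theorem 1. □

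### The upper bounds in Theorem 2

Take $h$ large, $\alpha=\beta=1/\ln h$ and $\gamma=1-2/\ln h$. Theorem 1 gives $r_0(H)\le2h\ln h+2h\ln\ln h+O(h)$.

If $H$ is bipartite then $D\le h-\ell$. Put $t=\gamma r/h$. Since $h/\ell\ge1+(h-\ell)/h$,
$$hD\eta\le he^{-t}(h-\ell)e^{-t(h-\ell)/h}\le h^2e^{-t}/t.$$
So (1) holds for every maximal biclique once $t\ge2\ln h+\ln\ln h+5$. This gives $r_0(H)\le2h\ln h+h\ln\ln h+O(h)$.

## 3 Sampling algorithm

The extremal graphs are trivial graphs with one pendant vertex. In each, a colour $a$ has no loop and has a single neighbour $b$.

* In $H^\circ$, the $h-1$ colours other than $a$ form a complete graph with all loops. Here $G$ is arbitrary, and we put $V_1=V_2=V$.
* In $H^*$, we have $a\in W_1$, $b\in W_2$ and $|W_2|=\lceil h/\ln h\rceil$. The sets $W_1\setminus\{a\}$ and $W_2$ are completely joined.

The first is the "wrench" mentioned in [8], with one colour duplicated many times. The second is a bipartite hard-core model with unequal fugacities. Chen, Liu and Yin [6] study that model under a degree bound on one side. Our argument uses exact regularity instead.

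**Theorem 7** *Let $h$ be sufficiently large. Suppose that either*

*(i) $H=H^\circ$ and $r\le2h\ln h+2h\ln\ln h-13h$, or*

*(ii) $H=H^*$ and $r\le2h\ln h+h\ln\ln h-13h$.*

*Then the Glauber dynamics has mixing time $O(n^3\ln^2n)$ on every $r$-regular graph $G$, taken to be bipartite in case (ii). The implied constant depends only on $h$.*

This gives the lower bounds in Theorem 2. We treat both cases together. Write $W(v)=W_i$ for $v\in V_i$, and $\Gamma(v)$ for the neighbourhood of $v$ in $G$.

An assignment lies in $\Omega$ exactly when every neighbour of a vertex coloured $a$ is coloured $b$. The Glauber dynamics is therefore irreducible: we can remove the $a$'s one at a time and then recolour freely.

Give functions on $\Omega$ the $L^2$ norm of the uniform measure. Let $P_v$ be the orthogonal projection which averages over the colour of $v$, and put $Q_v=I-P_v$ and $Q=\sum_vQ_v$. The Glauber dynamics has transition matrix $I-Q/n$. This is positive semidefinite and $|\Omega|\le h^n$. So a spectral gap $\delta$ gives mixing time $O(n/\delta)$ [19].

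### Small degree

The following lemma holds for any $H$. Its proof is the method of squaring the generator from [17, 11], which is also applied to Glauber dynamics in [5]. A criterion of the same kind appears in [18].

**Lemma 8** *Let $G$ have maximum degree at most $r$, and let the Glauber dynamics be irreducible. Suppose that for every edge $uv$, given the colours of all other vertices, any function of $c(u)$ and any function of $c(v)$ have correlation at most $\lambda\le1/(2r)$. Then the mixing time is $O(n^2)$.*

**Proof** For non-adjacent $u,v$, the projections $Q_u,Q_v$ commute, so $Q_uQ_v\succeq0$. For an edge $uv$, fix the other colours. If $f$ has conditional mean zero, then
$$\|P_uf+P_vf\|^2\le(1+\lambda)(\|P_uf\|^2+\|P_vf\|^2)=(1+\lambda)\langle f,(P_u+P_v)f\rangle.$$
So the non-zero eigenvalues of $Q_u+Q_v$ are at least $1-\lambda$. Hence $(Q_u+Q_v)^2\succeq(1-\lambda)(Q_u+Q_v)$, that is,
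$$Q_uQ_v+Q_vQ_u\succeq-\lambda(Q_u+Q_v).$$
Summing gives $Q^2\succeq(1-r\lambda)Q\succeq Q/2$, so the spectral gap is at least $1/(2n)$. □

To apply the lemma, let $\Lambda_u,\Lambda_v$ be the sets of colours permitted at $u,v$ by their other neighbours. Then $(c(u),c(v))$ is a uniformly random edge of the bipartite graph which $H$ defines between $\Lambda_u$ and $\Lambda_v$. Let $d_x$ denote degrees in this graph. The largest correlation $\lambda$ is the second singular value of the matrix with entry $(d_xd_y)^{-1/2}$ on each edge $xy$. The first singular value is 1, so
$$1+\lambda^2\le\sum_{xy}\frac1{d_xd_y}.$$

For $H^\circ$ and $H^*$, the edges avoiding $a$ form a complete bipartite graph and contribute at most 1. There are at most two other edges. If $a\in\Lambda_u$ then $\Lambda_u=W_1$, so each of these contributes at most $1/|W_1|$. Thus $\lambda^2\le4/h$, and Theorem 7 follows for $r\le h^{1/3}$.

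From now on, $r>h^{1/3}$.

### Excluding the colour $a$ locally

Fix a set $S\subseteq W_2\setminus\{a,b\}$ of $s=\lfloor h/\ln^2h\rfloor$ colours. A vertex with a colour in $S$ prevents its neighbours from taking colour $a$. We shall design block moves which create such vertices often, whatever the surroundings. Put
$$m=|W_1\setminus S|,\qquad g=|W_2\setminus(S\cup\{a,b\})|,\qquad T=-r\ln(1-1/m).$$
Then $m\ge h-2h/\ln h$ and $T\le r/(m-1)\le r/h+9$. Also $g\ge h/2$ in case (i), and $g\ge h/(2\ln h)$ in case (ii). Define $\theta_0=1$ and
$$k_j=\lfloor r/2^j\rfloor,\qquad p_j=e^{-T\theta_j},\qquad\theta_{j+1}=(1+gp_j)^{-k_{j+1}}\qquad(j\ge0).$$

Consider lists $\Lambda_x\subseteq W(x)$, $x\in V$, which are satisfied by some colouring. Let $\Pr_\Lambda$ be the uniform distribution on the colourings which satisfy them. Call a vertex $x$

* *open* if $\Lambda_x$ is $W(x)\setminus S$ or $W(x)\setminus(S\cup\{a\})$;
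* an *anchor* if $\Lambda_x\subseteq S$;
* *pinned* if $\Lambda_x=\{b\}$.

Say that $\Lambda$ is *$j$-good at $v$* if every vertex within distance $2j$ of $v$ is of one of these kinds, and at most $k_j$ of them are pinned.

The next proof telescopes probabilities as in Weitz's recursion [22]. It pins only a geometrically decreasing number of neighbours at successive levels, so short cycles do no harm.

**Lemma 9** *(a) If $\Lambda$ is $j$-good at $v$, then $\Pr_\Lambda(c(v)=a)\le\theta_j/m$.*

*(b) If $\Lambda$ is $j$-good at every neighbour of $w$, then $\Pr_\Lambda(a\notin c(\Gamma(w)))\ge p_j$.*

**Proof** For a given $j$, part (a) implies part (b). Indeed, delete $a$ from the lists of the neighbours of $w$, one at a time. This preserves goodness, so the probability in (b) is at least $(1-\theta_j/m)^r\ge(1-1/m)^{r\theta_j}=p_j$.

We prove (a) by induction. We may assume the probability is positive, so $\Lambda_v=W_1\setminus S$. All $m$ of these colours are adjacent to $b$, and so
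$$\Pr\nolimits_\Lambda(c(v)=a)=\tfrac1m\Pr\nolimits_\Lambda\big(c(\Gamma(v))=\{b\}\big).\tag{4}$$
This settles $j=0$. Let $j\ge1$. No neighbour of $v$ is an anchor, so $v$ has at least $r-k_j\ge k_j$ open neighbours. Choose $k_j$ of them, $w_1,\dots,w_{k_j}$, and let $\Lambda^i$ be $\Lambda$ with $w_1,\dots,w_i$ pinned.

Since $2k_j\le k_{j-1}$, the lists $\Lambda^i$ are $(j-1)$-good at each neighbour of $w_i$. By induction, at least a fraction $p_{j-1}$ of the $\Lambda^i$-colourings have no $a$ on $\Gamma(w_i)$. In each of these, $w_i$ can be recoloured with any of the $g$ colours in $W_2\setminus(S\cup\{a,b\})$. This produces distinct $\Lambda^{i-1}$-colourings, so
$$\Pr\nolimits_{\Lambda^{i-1}}(c(w_i)=b)\le(1+gp_{j-1})^{-1}.$$
Multiply these bounds and use (4). □

The upper limits on $r$ in Theorem 7 are what the following lemma requires.

**Lemma 10** *There is an integer $0\le J\le\ln h$ with $p_J\ge1/(r\sqrt h)$.*

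**Proof** If $r\le h$ then $T\le10$, and $J=0$ will do. For $r>h$ it is enough to obtain $p_J\ge h^{-3/2}$, so we may assume $T>\frac32\ln h$. Then $r\ge(m-1)T\ge h\ln h$. In both cases (i) and (ii),
$$\kappa:=Tgre^{-T}\ge gh\,(\ln h)^2\,e^{-9-r/h}\ge e^4/2>16.$$
Put $z_j=T(1-\theta_j)$, so that $z_0=0$ and $p_j=e^{z_j-T}$. Bernoulli's inequality gives $1-\theta_j\ge\frac12\min\{1,k_jgp_{j-1}\}$. For $1\le j\le\log_2r$ we have $k_j\ge r2^{-j-1}$, and therefore
$$z_j\ge\min\{T/2,\ \kappa2^{-j-2}e^{z_{j-1}}\}.$$
If $z_{j-1}\ge2(j-1)$, the second term is at least $2(e^2/2)^{j-1}\ge2j$. So $z_j\ge2j$ until $z_j$ first reaches $T/2$. As $T\le3\ln h$, this happens at some $J\le\ln h$. Then $p_J\ge e^{-T/2}\ge h^{-3/2}$. □

### Block dynamics

Put $R=2J+1$, and let $B_u$ be the ball of radius $R$ about $u$. We define an *update at $u$* from the current state $X$.

**Step 1:** Put $\Lambda_u=W(u)$. For $x\in B_u\setminus\{u\}$ with $X(x)\notin S$, put $\Lambda_x=W(x)\setminus S$. For every other $x$, put $\Lambda_x=\{X(x)\}$.

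**Step 2:** Draw the new state from $\Pr_\Lambda$.

Every colouring which satisfies $\Lambda$ gives the same lists. So the update averages over the classes of a partition of $\Omega$, and its transition matrix $\Pi_u$ is an orthogonal projection. A vertex with a colour in $S$ keeps that colour until it is itself the centre of an update.

We claim that, for $u\in V_2$ and every $X$,
$$\Pr\nolimits_\Lambda(c(u)\in S)\ge\rho:=\frac{sp_J}{1+hp_J}.\tag{5}$$
Let $Z$ count the $\Lambda$-colourings with $c(u)=b$. Then $Z>0$, since $u$ can always be recoloured $b$. Let $Z'$ count those which also have no $a$ on $\Gamma(u)$. After $u$ is pinned, the lists are $J$-good at each neighbour of $u$. Hence $Z'\ge p_JZ$ by Lemma 9(b). Each colour of $W_2\setminus\{a,b\}$ occurs at $u$ in exactly $Z'$ colourings, and $a$ occurs there in at most $Z'$. So the probability is at least $sZ'/(Z+hZ')$, which proves (5).

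By Lemma 10 and $r>h^{1/3}$, for large $h$,
$$\rho(r-1)\ge\tfrac s2(r-1)\min\{p_J,1/h\}\ge h^{1/4}.\tag{6}$$

A *sweep* performs an update at every vertex, in a fixed order. We analyse sweeps by disagreement percolation [2] in space and time.

**Lemma 11** *Two copies of the process, started anywhere, can be coupled so that they differ after $2k+1$ sweeps with probability at most $n2^{-k}$, for every $k\ge1$.*

**Proof** Write $(u,t)$ for the update at $u$ in sweep $t$. Give the updates independent uniform variables $\omega(u,t)\in[0,1]$. Order the colours with $S$ first. In both copies, choose the new colour of $u$ by applying the inverse of its distribution function to $\omega(u,t)$. Call $(u,t)$ *forcing* if $u\in V_2$ and $\omega(u,t)<\rho$. By (5), a forcing update gives $u$ a colour in $S$ in both copies.

For $t\ge2$, call $(u,t)$ *safe* if every $v\in V_1$ within distance $R+1$ of $u$ has a neighbour $x\ne u$ whose most recent update was forcing. In a safe update, in either copy, no $\Lambda$-colouring uses $a$ within distance $R+1$ of $u$. So the vertices $x\in B_u$ receive independent uniform colours from $\Lambda_x\setminus\{a\}$. In particular, $u$ receives the same colour in both copies. We also give the same colour to every other vertex which is resampled in both copies.

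If an update is not safe but the copies agree within distance $R+1$ of $u$, we make the same move in both. In all other cases we complete the two moves independently. Call an update with $t\ge2$ *bad* if it is unsafe and the copies disagree within distance $R+1$ of its centre just before it. An update with $t\ge2$ which is not bad leaves its centre in agreement and creates no new disagreement.

Suppose that the copies disagree at $x$ at some moment after sweep 2. One of the last $n$ updates was centred at $x$. So one of the last $n$ updates was bad and was centred within distance $R$ of $x$. Just before that update there was a disagreement within distance $R+1$ of its centre, and we can repeat the argument.

Now join two updates if their centres are within distance $2R+4$ and their sweep numbers differ by at most 1. This graph has maximum degree at most $K=3r^{2R+5}$. We have shown that a disagreement after sweep $2k+1$ yields a path of unsafe updates from sweep $2k+1$ to sweep 2. A shortest such path is induced and has at least $2k$ vertices.

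The safety of $(u,t)$ depends only on the variables $\omega(x,t')$ with $x$ within distance $R+2$ of $u$ and $t'\in\{t-1,t\}$. So the safety events of pairwise non-adjacent updates are mutually independent. By (6), each update is unsafe with probability at most
$$q=r^{R+2}(1-\rho)^{r-1}\le r^{R+2}e^{-h^{1/4}}.$$
Alternate vertices of an induced path are pairwise non-adjacent. A union bound over the first $2k$ vertices of the path bounds the probability of disagreement by $nK^{2k}q^k$. Finally, $K^2q\le\exp(O(\ln^2h)-h^{1/4})\le1/2$. □

### Comparison with the Glauber dynamics

By Lemma 11 there is $t=O(\ln n)$ such that the transition matrix $\Pi$ of $t$ sweeps has all its rows within variation distance $1/8$ of uniform. Subtract $1/|\Omega|$ from every entry of $\Pi$. The resulting matrix has absolute row sums at most $1/4$ and absolute column sums at most 2. Its $L^2$ norm is therefore at most $2^{-1/2}$.

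Let $f$ have mean zero. Since $\Pi$ is a product of projections, telescoping gives
$$(1-2^{-1/2})\|f\|\le\|f-\Pi f\|\le t\sum_u\|f-\Pi_uf\|\le t\Big(n\sum_u\|f-\Pi_uf\|^2\Big)^{1/2}.\tag{7}$$

Each class over which $\Pi_u$ averages has size bounded in terms of $h$. It is also connected under single-vertex recolourings in $B_u$. Indeed, we can first remove the $a$'s from $B_u$, and the members of the class with no $a$ in $B_u$ form a product set. Summing along paths within each class, we obtain
$$\|f-\Pi_uf\|^2\le C_h\sum_{v\in B_u}\|Q_vf\|^2$$
for a constant $C_h$. Each $v$ lies in boundedly many balls, so (7) gives $\|f\|^2\le O(n\ln^2n)\langle f,Qf\rangle$. The spectral gap of the Glauber dynamics is thus at least a constant times $(n\ln n)^{-2}$. This proves Theorem 7, and with it Theorem 2. □

## 4 Proof of Theorem 3

We take the graph $H^*$ of Section 3, so $m=|W_1|=(1-o(1))h$. For every $r$-regular bipartite $G$ with $r$ large, we construct a $d$-cautious chain with a small mixing time, where $N=n/2$ and $d=\beta N/h$. The chain waits until few vertices have colour $a$ and then removes them all in one step.

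Let $M=\lfloor h\sqrt{\ln h}\rfloor$. If $r$ is large in terms of $h$, then $V_2$ can be split into $M$ *parts* so that every $v\in V_1$ has between $r/(2M)$ and $2r/M$ neighbours in each part. This follows from the local lemma applied to a random partition: the bad event at $v$ has probability exponentially small in $r$, and depends on at most $r^2$ others. By counting edges, each part has at most $2N/M$ vertices.

Separately, split each $V_i$ into *blocks* of size at most $d$, using a number of blocks independent of $n$. Write $I(c)=c^{-1}(a)$. At each step the chain chooses one of the following moves uniformly at random.

**Block move:** Resample one block, given all other colours.

**Jump at a part $U$:** From the state $c$, choose a uniformly random colouring $c''$ which agrees with $c$ on $V_2\setminus U$. Form $c'$ from $c''$ by restoring the colours of $c$ on $V_1\setminus(I(c)\cup I(c''))$. Move to $c'$ if it differs from $c$ on at most $d$ vertices.

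The colours of $W_1\setminus\{a\}$ are interchangeable, so $c'\in\Omega$. Let $Z$ be the number of choices for $c''$. Any possible $c'$ is proposed with probability $(m-1)^{N-|I(c)\cup I(c')|}/Z$. This is symmetric in $c$ and $c'$, so the uniform distribution is stationary.

To bound $Z$ we use Finner's inequality [12]. If each of a finite set of variables is an argument of exactly $r$ of the non-negative functions $f_v$, then $\sum\prod_vf_v\le\prod_v(\sum f_v^r)^{1/r}$. Each sum on the right is over the arguments of $f_v$.

Put $d_v=|\Gamma(v)\cap U|\ge r/(2M)$. Since $\ln|W_2|\ge2M/(m-1)$ for large $h$, we have $m^r\le|W_2|^{d_v}(m-1)^r$. Also $\sum_vd_v=r|U|$. Therefore
$$Z\le\sum_{\sigma\in W_2^U}\prod_{v\in V_1}\big(m-1+\mathbf 1[\sigma\equiv b\text{ on }\Gamma(v)\cap U]\big)\le\prod_{v\in V_1}\big(|W_2|^{d_v}(m-1)^r+m^r\big)^{1/r}\le2^{N/r}(m-1)^N|W_2|^{|U|}.$$
So, for any prescribed colouring of $U$, a jump proposes that colouring together with $I(c')=\emptyset$ with probability at least $2^{-N/r}|W_2|^{-|U|}$.

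Let $y=\max\{0,d-2N/M\}$ and $p=\Pr(\mathrm{Bin}(N,1/m)\le y)$. Consider the following sequence of moves, from any start.

1. Resample all blocks of $V_1$. Afterwards $|I|\le y$ with probability at least $p$.
2. If $y=0$, resample all blocks of $V_2$. If $y>0$, jump at each part in turn.
3. Resample all blocks of $V_1$ again.

Suppose $|I|\le y$ after stage 1. If $y=0$, stage 2 makes the colouring of $V_2$ uniform on $W_2^{V_2}$. If $y>0$, each proposal with $I(c')=\emptyset$ changes at most $y+2N/M=d$ vertices and is accepted. In either case, stages 1 and 2 produce any given colouring of $V_2$ with probability at least $p2^{-MN/r}|W_2|^{-N}$. After stage 3, the distribution of the state depends only on this colouring of $V_2$.

The chain chooses this bounded sequence of moves with probability bounded below independently of $n$. So, from every start, its distribution after a bounded number of steps dominates a constant times $p2^{-MN/r}\nu$, for one fixed distribution $\nu$. Hence the mixing time is $O(2^{MN/r}/p)$.

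Suppose now that $H^*$ is $(r,\beta/2h,\zeta)$-slow for infinitely many $r$. Letting $n\to\infty$ and then $r\to\infty$ gives
$$2\ln\zeta\le\lim_{N\to\infty}N^{-1}\ln(1/p).$$
Put $x=ym/N=\max\{0,\beta m/h-2m/M\}$. If $x\ge1$ the limit is zero, contrary to $\zeta>1$. So $x<1$, which gives $\beta\le1+o(1)$ and $x=\beta+o(1)$. By Stirling's formula the limit is
$$\frac xm\ln x+\Big(1-\frac xm\Big)\ln\frac{m-x}{m-1}\le\frac{\varphi(1-x)}m+\frac1{m(m-1)}.$$
Since $\varphi$ is uniformly continuous on $[0,1]$, Theorem 3 follows. □

## 5 Proof of Theorem 4

For random $H$, long-range action and the connectedness of the Glauber dynamics were studied in [10]. Here we need bounds on the mixing time. Put
$$k_0=\lfloor\log_2h-8\log_2\log_2h\rfloor,\qquad\varepsilon=(\log_2h)^{-5/2}.$$
With probability tending to 1, $H$ has the following property.

**P** Every set $Y$ of at most $k_0$ colours has $(1\pm\varepsilon)h2^{-|Y|}$ common neighbours.

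Indeed, the number of common neighbours outside $Y$ is binomial, with mean at least $\frac12(\log_2h)^8$, and those inside $Y$ are negligible. Chernoff's bound gives a failure probability $\exp(-\Omega(\ln^3h))$ for each of the $\exp(O(\ln^2h))$ sets $Y$. Assume **P** from now on. It implies that $H$ is connected, non-bipartite and non-trivial.

### Rapid mixing for $r\le k_0-1$

Let $G$ have maximum degree at most $r$. Any $r+1$ colours have a common neighbour, so a greedy argument gives $\Omega\ne\emptyset$.

To move from one colouring to another, $c'$, treat the vertices in order. At $v$, first recolour each untreated neighbour $u$ in turn, using a common neighbour of $c'(v)$ and the current colours on $\Gamma(u)$. Then give $v$ the colour $c'(v)$. So the Glauber dynamics is irreducible.

We now check the correlation condition of Lemma 8. The sets $\Lambda_u,\Lambda_v$ are the common neighbourhoods of sets $Y_u,Y_v$ of at most $r-1$ colours. The square of the largest correlation is the second eigenvalue of the two-step random walk from $\Lambda_u$ to $\Lambda_v$ and back.

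Let $x\in\Lambda_u$ and $x'\in\Lambda_u\setminus(Y_v\cup\{x\})$. By **P**, a fraction $\frac12+O(\varepsilon)$ of the neighbours of $x$ in $\Lambda_v$ lie outside $Y_u$ and are adjacent to $x'$. Each of these has $(\frac12+O(\varepsilon))|\Lambda_u|$ neighbours in $\Lambda_u$. So the walk moves from $x$ to $x'$ with probability at least $(1-O(\varepsilon))/|\Lambda_u|$.

Only $O(\varepsilon|\Lambda_u|)$ values of $x'$ were excluded. Thus every row of the transition matrix is within variation distance $O(\varepsilon)$ of uniform, and its second eigenvalue is $O(\varepsilon)$. The correlation is $O(\sqrt\varepsilon)=o(1/r)$. Lemma 8 gives mixing time $O(n^2)$, so $r_0(H)\ge k_0$.

### Slow mixing for $r\ge\log_2h+6\log_2\log_2h$

Fix such an $r$. Let $G$ be a random $r$-regular bipartite graph with $N$ vertices in each class, and put $\delta=r^{-5}$. We claim that **whp** every $X\subseteq V_1$ with $k=|X|\in[\delta N,2\delta N]$ has at least $(r-2)k$ neighbours.

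Expose the partners of the $rk$ points of $X$ one at a time. Each lies in a vertex already met with conditional probability at most $rk/N$. So the claim fails with probability at most
$$\sum_k\binom Nk\binom{rk}{2k}\Big(\frac{rk}N\Big)^{2k}\le\sum_{k\ge\delta N}\Big(\frac{e^3}{2r}\Big)^k=o(1).$$

Fix a colour $x$ with $\ell$ neighbours in $H$. For a colouring $c$, let $X=\{v\in V_1:c(v)\ne x\}$ and $k=|X|$. Let $A_x$ consist of the colourings with $k<\delta N$, and $B_x$ of those with $\delta N\le k\le2\delta N$. Clearly $|A_x|\ge\ell^N$.

To bound $|B_x|$, first fix the colours on $V_1$. At most $k$ vertices of $V_2$ have all their neighbours in $X$, and each of these has at most $h\le3\ell$ choices. At least $(r-3)k$ vertices have neighbours both in $X$ and outside it. By **P**, each of these has at most $(\frac12+2\varepsilon)\ell$ choices. Every other vertex has at most $\ell$ choices. Hence
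$$|B_x|\le\ell^N\sum_{k\ge\delta N}\Big(3ehr^5\big(\tfrac12+2\varepsilon\big)^{r-3}\Big)^k.$$
The quantity raised to the power $k$ is $O(1/\ln h)$ at the lower limit for $r$, and decreases as $r$ increases. So $|B_x|/|A_x|\le2^{1-\delta N}$.

The sets $A_x$ are disjoint, so one of them has size at most $|\Omega|/2$. Lemma 5, applied to $\delta N$-cautious chains, shows that $H$ is $(r,\xi_r,\zeta_r)$-slow for some $\xi_r>0$ and $\zeta_r>1$. Theorem 1 supplies a single pair $\xi,\zeta$ for all but finitely many $r$. Taking minima gives a single pair for the whole range. Thus $r_0(H)\le\lceil\log_2h+6\log_2\log_2h\rceil$, and Theorem 4 is proved. □

We end with two questions. What is the coefficient of $h$ in Theorem 2? And how does the worst-case threshold change if $G$ need only have maximum degree $r$? Lemmas 9 and 11 both use the fact that every vertex has many neighbours, so the second question needs a different argument.
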